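# A Midpoint Proof of Near-Optimality in Constrained Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Requirements such as fairness and safety are often imposed on a learning system by writing them as constraints and solving the Lagrangian dual. Since the model class is non-convex, the resulting predictor may still violate them. Elenter, Chamon and Ribeiro (2024) proved that every Lagrangian minimizer at an optimal multiplier is near-feasible and near-optimal, provided the models finely cover a convex class of functions. Their proof estimates the curvature of a dual function and transfers it to a perturbation function by Fenchel conjugacy. We prove their theorem in full by evaluating the Lagrangian at the midpoint of the learned predictor and the solution of the convex problem. The only outside result used is the minimax theorem. The argument also covers inexact solutions, and a planar example shows that its feasibility constant is optimal.

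## 1 Introduction

A learned predictor must often meet statistical requirements in addition to being accurate. Constrained learning expresses these requirements as bounds on expected losses. Duality then reduces the task to a sequence of unconstrained problems, and for rich model classes the dual value is close to the constrained optimum (Chamon & Ribeiro, 2020; Chamon et al., 2023).

A good value does not by itself give a feasible predictor. One can randomize over several predictors (Agarwal et al., 2018) or, for non-convex losses, accept a residual determined by the geometry of the problem (Rahimi et al., 2026). For convex losses and a strongly convex objective, Elenter et al. (2024, Theorem 3.1) showed that a single Lagrangian minimizer suffices. They prove that the dual function of an underlying convex problem is differentiable, smooth and strongly concave. They use this to compare two optimal multipliers, pass to the Fenchel conjugate to compare two Lagrangian minimizers, and finally invoke the duality gap bound of Chamon et al. (2023).

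Two other arguments are close to ours. Boero et al. (2026, Theorem 1) treat pointwise constraints using smoothness of a convexified dual function and cocoercivity of its gradient. They need no rank condition, and their bound on the positive part of the violation has the same form and constant as ours once sampling and dual approximation errors are removed. In convex programming, Necoara et al. (2015, equations (14)–(18)) compare both an inexact Lagrangian minimizer and the primal solution with the exact Lagrangian minimizer. Combined with a comparison of the two dual functions, their estimates would also give our feasibility bound. We therefore claim neither that constant nor the removal of the rank condition as new.

Our contribution is a direct proof of both parts of the theorem. The learned predictor and the convex solution each have Lagrangian at most the dual value. Their midpoint cannot have a much smaller Lagrangian, because some model lies close to it. Strong convexity then forces the two functions to be close. This requires no regularity of a dual function, no second optimal multiplier and no intermediate minimizer.

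The midpoint device is classical: it proves the Hilbert projection theorem and appears in the risk bounds of Bartlett et al. (2006). For the duality gap we reproduce, in a few lines, the constraint-tightening argument of Chamon et al. (2023).

## 2 Constrained Learning

### 2.1 The primal problem

Let $\mathcal F$ be a nonempty, convex, compact subset of an $L^2$ space with norm $\|\cdot\|$. The *models* form a subset $\mathcal F_\theta=\{f_\theta:\theta\in\Theta\}\subseteq\mathcal F$, which need not be convex. Given risks $\ell_0,\dots,\ell_m:\mathcal F\to\mathbb R$ with $m\ge1$, write $\ell=(\ell_1,\dots,\ell_m)$. The constrained learning problem is

$$
P_p^\star=\inf\{\ell_0(f): f\in\mathcal F_\theta,\ \ell(f)\preceq0\}, \tag{$P_p$}
$$

where $\preceq$ is the coordinatewise order. An infeasible problem has value $+\infty$.

### 2.2 The dual problem

For $\phi\in\mathcal F$ and $\lambda\succeq0$, define

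$$
L(\phi,\lambda)=\ell_0(\phi)+\lambda^T\ell(\phi),\qquad
g_p(\lambda)=\inf_{f\in\mathcal F_\theta}L(f,\lambda),\qquad
D_p^\star=\sup_{\lambda\succeq0}g_p(\lambda).
$$

Every feasible model satisfies $g_p(\lambda)\le L(f,\lambda)\le\ell_0(f)$. This gives weak duality, $D_p^\star\le P_p^\star$.

Let $\lambda_p^\star$ be any maximizer of $g_p$. Dual learning returns a *Lagrangian minimizer at $\lambda_p^\star$*, that is, a model $f$ with $L(f,\lambda_p^\star)=D_p^\star$. There may be many of these, and some may be infeasible. As in Elenter et al. (2024), a statement that mentions an optimal multiplier or a Lagrangian minimizer presupposes its existence.

## 3 Near-Optimal Solutions from a Midpoint Inequality

The point of comparison is the unparametrized problem

$$
P_u^\star=\min\{\ell_0(\phi):\phi\in\mathcal F,\ \ell(\phi)\preceq0\}, \tag{$P_u$}
$$

whose solution we denote by $\phi^\star$. Our first assumption makes this problem convex, and the second ties it to $(P_p)$. Standard definitions are collected in Appendix A.1.

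**Assumption 3.1.** *On $\mathcal F$, each of $\ell_0,\dots,\ell_m$ is convex and $M$-Lipschitz, and $\ell_0$ is $\mu_0$-strongly convex with $\mu_0>0$.*

**Assumption 3.2.** *Every $\phi\in\mathcal F$ is within distance $\nu$ of some model.*

### 3.1 Feasibility and optimality of Lagrangian minimizers

Let $\tilde\lambda^\star$ maximize $g_p(\lambda)+M\nu\|\lambda\|_1$ over $\lambda\succeq0$, and set

$$
\varepsilon=M\nu(1+\|\lambda_p^\star\|_1),\qquad
\Gamma=M\sqrt{8\varepsilon/\mu_0},\qquad
\Gamma_1=M\nu(1+\|\tilde\lambda^\star\|_1).
$$

**Proposition 3.1.** *Under Assumptions 3.1 and 3.2, every Lagrangian minimizer $f$ at $\lambda_p^\star$ satisfies $\|f-\phi^\star\|^2\le8\varepsilon/\mu_0$ and*

$$
\|\ell(f)-\ell(\phi^\star)\|_\infty\le\Gamma, \tag{1}
$$

$$
|P_p^\star-\ell_0(f)|\le\varepsilon+\Gamma_1+\|\lambda_p^\star\|_1\Gamma. \tag{2}
$$

The theorem of Elenter et al. has three further hypotheses, their Assumptions 3.2, 3.5 and 3.6. We need them only to define the constants in their statement.

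**Assumption 3.3.**

*(a) Some $\phi\in\mathcal F$ has $\ell(\phi)\prec0$, and also $\ell(\phi)\prec\ell(\psi)$ for every minimizer $\psi$ of $L(\cdot,\lambda_p^\star)$ over $\mathcal F$ or $\mathcal F_\theta$ and every optimal $\lambda_p^\star$.*

*(b) Each of $\ell_0,\dots,\ell_m$ is $\beta$-smooth on $\mathcal F$.*

*(c) For some $\sigma>0$, $\|\lambda^TD\ell(\phi^\star)\|\ge\sigma$ whenever $\|\lambda\|_2=1$.*

The constants in question are two condition numbers. Each is at least one, since a Lipschitz constant bounds the derivative and a smoothness constant bounds the modulus of strong convexity. Appendix A.2 gives the routine check.

**Lemma 3.1.** *Under Assumptions 3.1 and 3.3, if $\mathcal F$ has more than one point, then $\kappa_1:=M/\sigma\ge1$ and $\kappa_0:=\beta/\mu_0\ge1$.*

Let $\lambda_u^\star$ be an optimal multiplier of $(P_u)$ and put $\Delta=\max\{\|\lambda_u^\star\|_1,\|\lambda_p^\star\|_1\}$.

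> **Theorem 3.1** (Elenter et al., 2024). *Under Assumptions 3.1–3.3, every Lagrangian minimizer $f$ at $\lambda_p^\star$ satisfies*
>
> $$\|\ell(f)-\ell(\phi^\star)\|_\infty\le\Gamma_2:=M\,[1+\kappa_1\kappa_0(1+\Delta)]\sqrt{2m\frac{M\nu}{\mu_0}(1+\|\lambda_p^\star\|_1)},$$
>
> $$|P_p^\star-\ell_0(f)|\le(1+\|\lambda_p^\star\|_1)M\nu+\Gamma_1+\|\lambda_p^\star\|_1\Gamma_2.$$

*Proof.* If $\mathcal F$ is a single point, both left sides vanish. Otherwise Lemma 3.1 gives $\Gamma_2=\frac{\sqrt m}{2}[1+\kappa_1\kappa_0(1+\Delta)]\,\Gamma\ge\Gamma$, and Proposition 3.1 applies. ∎

Thus the violation is controlled by the constants $M$ and $\mu_0$ of the risks, the size of $\lambda_p^\star$, and the covering radius $\nu$. The factor $\sqrt m$ and the condition numbers only enlarge the bound.

### 3.2 Proof of Proposition 3.1

We use the minimax theorem in the following form (Sion, 1958). *Let $X$ be a nonempty compact convex subset of a normed space and $Y\subseteq\mathbb R^m$ a nonempty convex set. If $h:X\times Y\to\mathbb R$ is continuous, convex in its first argument and concave in its second, then $\min_X\sup_Yh=\sup_Y\min_Xh$, with the value $+\infty$ allowed.*

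For $s\ge0$, apply it to $h(\phi,\lambda)=\ell_0(\phi)+\lambda^T(\ell(\phi)+s\mathbf 1)$ on $\mathcal F\times\mathbb R_+^m$. Since $\mathcal F_\theta\subseteq\mathcal F$,

$$
\min\{\ell_0(\phi):\phi\in\mathcal F,\ \ell(\phi)\preceq-s\mathbf 1\}
=\sup_{\lambda\succeq0}\min_{\phi\in\mathcal F}h(\phi,\lambda)
\le\sup_{\lambda\succeq0}\,\bigl[g_p(\lambda)+s\|\lambda\|_1\bigr]. \tag{3}
$$

#### 3.2.1 Near-feasibility

By (3) with $s=0$, the solution $\phi^\star$ exists and has $\ell_0(\phi^\star)\le D_p^\star$. As it is feasible,

$$
L(\phi^\star,\lambda_p^\star)\le\ell_0(\phi^\star)\le D_p^\star=L(f,\lambda_p^\star). \tag{4}
$$

The function $L(\cdot,\lambda_p^\star)$ is at least $D_p^\star$ on models, and it changes by at most $\varepsilon$ over a distance $\nu$. Hence

$$
L(\phi,\lambda_p^\star)\ge D_p^\star-\varepsilon\qquad\text{for all }\phi\in\mathcal F. \tag{5}
$$

This function is also $\mu_0$-strongly convex. At the midpoint of $f$ and $\phi^\star$, (4) and (5) therefore give

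$$
D_p^\star-\varepsilon\ \le\ L\Bigl(\frac{f+\phi^\star}{2},\lambda_p^\star\Bigr)\ \le\ D_p^\star-\frac{\mu_0}{8}\|f-\phi^\star\|^2. \tag{6}
$$

So $\|f-\phi^\star\|^2\le8\varepsilon/\mu_0$, and (1) follows because each $\ell_i$ is $M$-Lipschitz.

#### 3.2.2 Near-optimality

Since $\ell_0(f)=D_p^\star-\lambda_p^{\star T}\ell(f)$,

$$
P_p^\star-\ell_0(f)=(P_p^\star-D_p^\star)+\lambda_p^{\star T}\ell(\phi^\star)+\lambda_p^{\star T}\bigl(\ell(f)-\ell(\phi^\star)\bigr).
$$

The third term has absolute value at most $\|\lambda_p^\star\|_1\Gamma$ by (1). The second equals $L(\phi^\star,\lambda_p^\star)-\ell_0(\phi^\star)$, which lies in $[-\varepsilon,0]$ by (4) and (5).

For the first term, (3) with $s=M\nu$ gives $\psi\in\mathcal F$ with $\ell(\psi)\preceq-M\nu\mathbf 1$ and $\ell_0(\psi)\le D_p^\star+M\nu\|\tilde\lambda^\star\|_1$. A model within distance $\nu$ of $\psi$ is then feasible and has objective at most $D_p^\star+\Gamma_1$. Together with weak duality, this puts the first term in $[0,\Gamma_1]$. Adding the three estimates proves (2). ∎

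## 4 Inexact Iterates

An algorithm finds the multiplier and the Lagrangian minimizer only approximately. Both errors can be carried through (6), as shown in Appendix A.3.

**Proposition 4.1.** *Under Assumptions 3.1 and 3.2, let $\lambda\succeq0$ and $f\in\mathcal F_\theta$ satisfy $g_p(\lambda)\ge D_p^\star-\delta$ and $L(f,\lambda)\le g_p(\lambda)+\rho$. Then*

$$
\max_{0\le i\le m}|\ell_i(f)-\ell_i(\phi^\star)|\le M\sqrt{\frac{8M\nu(1+\|\lambda\|_1)+4\delta+4\rho}{\mu_0}}.
$$

Any guarantee on the dual value of an iterate, such as the best-iterate guarantee of Elenter et al. (2024, Lemma 4.1), thus bounds the constraint violation of the model computed there.

## 5 A Worst-Case Example

We now show that the numerical constant in (1) cannot be lowered. Identify $\mathbb R^2$ with the space of two-output predictors on a one-point input space. For $0<r\le1/3$, let $\nu=r^2/2$ and

$$
\mathcal F=[-2r,2r]\times[0,\nu],\qquad
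\ell_0(u,v)=v+\tfrac12(u^2+v^2),\qquad
\ell_1(u,v)=u+r-r^2.
$$

Take as models the points of $\mathcal F$ where $\ell_0\ge\nu$.

Appendix A.4 verifies Assumptions 3.1–3.3 with $M=1+3r$ and $\mu_0=\beta=\sigma=1$. It also shows that $\lambda_p^\star=0$, that $\phi^\star=(r^2-r,0)$, and that $f=(r,0)$ is a Lagrangian minimizer. Consequently

$$
\ell_1(f)=\ell_1(f)-\ell_1(\phi^\star)=2r-r^2,\qquad \Gamma=2r(1+3r)^{3/2}.
$$

The ratio of these quantities tends to $1$ as $r\to0$. Both the order $\sqrt\nu$ and the constant $\sqrt8$ in (1) are therefore optimal, even under Assumption 3.3.

## 6 Conclusion

The near-feasibility of dual learning follows from strong convexity of the Lagrangian at one midpoint, and its near-optimality then follows from a three-term identity. This proves the theorem of Elenter et al. (2024) without analyzing the curvature of a dual or perturbation function. As in that theorem, all risks here are population quantities, and estimating them from samples requires a separate argument.

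## A Appendix

### A.1 Definitions

A functional $h$ on $\mathcal F$ is *$\mu_0$-strongly convex* if $h-\frac{\mu_0}{2}\|\cdot\|^2$ is convex. Adding a convex functional preserves this property. By the parallelogram law, it implies

$$
h\Bigl(\frac{\phi+\psi}{2}\Bigr)\le\frac{h(\phi)+h(\psi)}{2}-\frac{\mu_0}{8}\|\phi-\psi\|^2.
$$

Derivatives occur only in Assumption 3.3 and Lemma 3.1. Since the risks are defined on $\mathcal F$, the Fréchet derivative $Dh(\phi)$ is a bounded linear form on the span of $\mathcal F-\mathcal F$. By convexity of $\mathcal F$, every element of this span is a multiple of a difference of two points of $\mathcal F$. The norm of such a form $B$ is thus

$$
\|B\|=\sup_{\phi\ne\psi\in\mathcal F}\frac{|\langle B,\phi-\psi\rangle|}{\|\phi-\psi\|}.
$$

We call $h$ *$\beta$-smooth* if $Dh$ is $\beta$-Lipschitz. If the risks are defined, differentiable and $M$-Lipschitz on an $L^2$-neighborhood of $\mathcal F$, one may use the norm of the full $L^2$ derivative instead, and Lemma 3.1 holds for the same reasons.

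### A.2 Proof of Lemma 3.1: The condition numbers

Let $\phi\ne\psi$ be points of $\mathcal F$. Strong convexity and smoothness give

$$
\mu_0\|\phi-\psi\|^2\le\langle D\ell_0(\phi)-D\ell_0(\psi),\phi-\psi\rangle\le\beta\|\phi-\psi\|^2,
$$

so $\mu_0\le\beta$. Lipschitz continuity gives

$$
|\langle D\ell_1(\phi^\star),\phi-\psi\rangle|
=\lim_{t\downarrow0}\frac{|\ell_1(\phi^\star+t(\phi-\phi^\star))-\ell_1(\phi^\star+t(\psi-\phi^\star))|}{t}
\le M\|\phi-\psi\|.
$$

Taking $\lambda=(1,0,\dots,0)$ in Assumption 3.3(c), we obtain $\sigma\le\|D\ell_1(\phi^\star)\|\le M$. ∎

### A.3 Proof of Proposition 4.1: Inexact iterates

By (3) with $s=0$, we have $L(\phi^\star,\lambda)\le\ell_0(\phi^\star)\le D_p^\star\le g_p(\lambda)+\delta$. We bound the Lagrangian at the midpoint from below using a model within distance $\nu$, and from above using strong convexity:

$$
g_p(\lambda)-M\nu(1+\|\lambda\|_1)\le L\Bigl(\frac{f+\phi^\star}{2},\lambda\Bigr)\le g_p(\lambda)+\frac{\delta+\rho}{2}-\frac{\mu_0}{8}\|f-\phi^\star\|^2.
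$$

Solving for $\|f-\phi^\star\|$ and using that each $\ell_i$ is $M$-Lipschitz proves the claim. ∎

### A.4 Details of the example

The Hessian of $\ell_0$ is the identity, and its gradient $(u,1+v)$ has norm at most $2r+1+\nu\le1+3r$ on $\mathcal F$. The gradient of $\ell_1$ is $(1,0)$. This gives Assumptions 3.1, 3.3(b) and 3.3(c) with the stated constants. Every point of the edge $v=\nu$ is a model, which gives Assumption 3.2. Minimizing $\ell_0$ over $\mathcal F$ subject to $u\le r^2-r$ yields $\phi^\star=(r^2-r,0)$.

The points $(\pm r,0)$ have $\ell_0=\nu$, so they are models and attain $g_p(0)=\nu$. Moreover,

$$
g_p(\lambda)\le L((-r,0),\lambda)=\nu-\lambda r^2.
$$

Hence $\lambda_p^\star=0$ is the unique optimal multiplier, and $f=(r,0)$ is a Lagrangian minimizer there. Since $M\nu\le r^2$, we may also take $\tilde\lambda^\star=0$.

Finally, every minimizer of $\ell_0$ over $\mathcal F$ or $\mathcal F_\theta$ has $|u|\le r$, and therefore $\ell_1\ge-r^2$. The point $(-2r,0)$ has $\ell_1=-r-r^2$, so it satisfies Assumption 3.3(a).
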